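\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\biboptions{numbers,sort&compress}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\begin{frontmatter}

\title{Contrast-independent sine transform based preconditioners for multi-dimensional Riesz space fractional diffusion equations with a variable time-derivative coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the linear systems produced by a fourth-order Crank--Nicolson scheme for Riesz space fractional diffusion equations on a box, with orders in $(1,2)$, constant diffusion coefficients, and a variable coefficient $r$ in front of the time derivative. The known spectral bounds for the sine transform based preconditioner deteriorate with the contrast $\max r/\min r$. We remove this dependence for every nonnegative $r$, without any smoothness assumption. First, we give an explicit sum of diagonally weighted sine transform based matrices, with a number of terms at most logarithmic in the contrast, for which all preconditioned eigenvalues lie in $[10^{-5},22]$, whatever the coefficient, the step sizes, the orders and the dimension. Second, we show in one dimension that logarithmically many terms are necessary among all such sums with monotone filters. Third, we construct a multilevel preconditioner for which the eigenvalues lie in $[3/8,2]$. For $N$ unknowns and fixed dimension, it is built and applied deterministically in $\mathcal O(N\log N)$ operations. The results are theoretical: they assume exact arithmetic, and the constants are large.
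\end{abstract}

\begin{keyword}
Riesz space fractional diffusion equations; Diagonal-plus-Toeplitz systems; High-contrast coefficient; Sine transform based preconditioner; Landscape function; Conjugate gradient method
\end{keyword}

\end{frontmatter}

\section{Introduction}
Space fractional diffusion equations describe transport by long jumps, so their discretizations are dense. On uniform grids the matrices are Toeplitz-like and can be applied by fast transforms. The cost of an implicit time step is then decided by the preconditioner.

This paper concerns the Riesz space fractional diffusion equation
\begin{equation}\label{model}
\left\{
\begin{aligned}
&r(\boldsymbol x,t)\frac{\partial u}{\partial t}=\sum_{i=1}^dK_i\frac{\partial^{\alpha_i}u}{\partial|x_i|^{\alpha_i}}+f(\boldsymbol x,t),&&\boldsymbol x\in\Omega=\prod_{i=1}^d(\check a_i,\hat a_i),\quad t>0,\\
&u(\boldsymbol x,t)=0,\quad \boldsymbol x\notin\Omega,&&u(\boldsymbol x,0)=\psi(\boldsymbol x),
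\end{aligned}\right.
\end{equation}
where $\alpha_i\in(1,2)$ and $K_i>0$ are constants, $r\ge0$, and $\partial^{\alpha_i}/\partial|x_i|^{\alpha_i}$ is the Riesz derivative, with Fourier symbol $-|\xi_i|^{\alpha_i}$. The usual symmetric difference schemes lead at each time level to a matrix $D+T$. Here $D$ is diagonal and contains the values of $r$, and $T$ is a symmetric positive definite (SPD) multilevel Toeplitz matrix. We write $\check r$ and $\hat r$ for the extreme diagonal entries of $D$, and call $\hat r/\check r$ the contrast.

Several families of preconditioners are available for $D+T$. Bai et al. \cite{BLP,BL} derived preconditioners from a splitting into the diagonal and Toeplitz parts. Ng and Pan \cite{NP} and Zeng et al. \cite{ZYZ} blended inverses of shifted circulant or $\tau$ matrices, with weights read from the local value of the coefficient. For constant coefficients, Huang et al. \cite{HLNS} proved that the natural $\tau$ preconditioner, which the sine transform diagonalizes, places the spectrum in $(1/2,3/2)$. Mesh-independent convergence for variable $r$ was then obtained for a second-order scheme in \cite{ZGZ} and for a quasi-compact scheme in \cite{She}.

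The closest result to ours is due to Huang, Qu, Hon and Lei \cite{HQHL}. They combined the Crank--Nicolson method with the fourth-order fractional centered difference (the CN-4FCD scheme), and used $P_\tau=\bar rI+\tau(T)$, where $\bar r$ is an average of $r$ and $\tau(T)$ is the $\tau$ approximation from \cite{QHHL}. For $\check r>0$, their Theorem 3.1 states that
\begin{equation}\label{old}
\min\Big\{\frac{\check r}{\hat r},\frac38\Big\}\le\lambda\big(P_\tau^{-1}(D+T)\big)\le\max\Big\{\frac{\hat r}{\check r},2\Big\}.
\end{equation}
Hence the preconditioned conjugate gradient (PCG) method converges independently of the mesh, but the bound degenerates as the contrast grows. Some such loss is unavoidable for $P_\tau$. On a fixed grid $P_\tau^{-1}(D+T)\to D/\bar r$ as $\Delta t\to0$, so the condition number tends to $\hat r/\check r$.

The multigrid analyses known to us do not cover arbitrary $r$ either. Hu and Zhang \cite{HZ} recently proved two-grid convergence for (\ref{model}) with $d=2$, with a constant that grows with the ratio of $\hat r$ to the diagonal of $T$. The methods in \cite{BNWX,FHMP} address the isotropic integral fractional Laplacian. Kolev, Xu and Zhu \cite{KXZ} treat second-order problems with jumps in the zeroth-order coefficient, provided that the coarsest mesh resolves the jumps. One could also sparsify a diagonally dominant approximation of $D+T$ and call a general solver such as \cite{ST,JS}. Those solvers are randomized, and their cost bounds contain further unbounded factors.

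We remove the contrast from (\ref{old}) for the CN-4FCD scheme on uniform grids, for every diagonal $D\ge0$. With $N$ the number of unknowns, our contributions are as follows.
\begin{itemize}
\item We give a closed-form preconditioner $B$ with $10^{-5}\le\lambda(B(D+T))\le22$, uniformly in $r$, $\Delta t$, the mesh, $K_i$, $\alpha_i$ and $d$ (Theorem \ref{main}). It is a sum of $\mathcal O(1+\log\min\{\hat r/\check r,N\})$ diagonally weighted $\tau$ matrices. For fixed $d$, its weights cost at most $\mathcal O(N\log^3N)$ operations, and a variant with upper bound $22(1+d/2)^2$ is applied in $\mathcal O(N\log N)$ operations (Theorem \ref{cost}).
\item For $d=1$ we show that the number of terms has the optimal order in the contrast, among all sums of diagonally weighted $\tau$ matrices whose eigenvalues are nonnegative and nonincreasing in the frequency (Theorem \ref{lower}).
\item We construct a multilevel preconditioner for which (\ref{old}) holds with both contrast terms deleted, so that the spectrum lies in $[3/8,2]$. For fixed $d$, its setup and each application cost $\mathcal O(N\log N)$ operations, the same order as for $P_\tau$ (Theorem \ref{multi}).
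\end{itemize}

Our weights are not functions of the local value of $r$. They solve shifted systems with a constant right-hand side, and so are shifted versions of the landscape function of Filoche and Mayboroda \cite{FM,ADFJM}. The sum over scales follows the pattern of the BPX preconditioner \cite{BPX}. The recursion in Section \ref{sec:ml} is the algebraic multilevel iteration of Axelsson and Vassilevski \cite{AV}, with aggressive coarsening and polynomial smoothing as in \cite{VB}. To our knowledge, the use of these weights for $D+T$ and the resulting bounds are new. Operation counts refer to exact arithmetic. We report no numerical experiments, and we do not claim a practical advantage over $P_\tau$ at moderate contrast.

Section \ref{sec:scheme} recalls the scheme and compares $T$ with a $\tau$ matrix. Section \ref{sec:pre} defines and analyzes the closed-form preconditioner. Section \ref{sec:cost} treats its cost and the number of terms. Section \ref{sec:ml} presents the multilevel preconditioner, and Section \ref{sec:con} concludes.

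\section{Fully-Discrete Scheme}\label{sec:scheme}
We write $X\preceq Y$ if $Y-X$ is positive semidefinite, and identify scalars with multiples of the identity. Products, quotients and inequalities of vectors are entrywise, and $\one$ is the vector of ones. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\|u\|_X^2=u^TXu$.

Let $h_i=(\hat a_i-\check a_i)/(n_i+1)$ and $N=n_1\cdots n_d\ge2$. One step of the CN-4FCD scheme \cite{HQHL,DL} reads
\begin{equation*}
(D+T)\mathbf u^{m+1}=(D-T)\mathbf u^m+\Delta t\,\mathbf f^{m+\frac12},\qquad
T=\sum_{i=1}^d\eta_i\,I\otimes S_{n_i}^{(\alpha_i)}\otimes I,\qquad \eta_i=\frac{K_i\Delta t}{2h_i^{\alpha_i}}.
\end{equation*}
The diagonal matrix $D$ contains the grid values of $r(\cdot,t_{m+1/2})$. The factor $S_{n_i}^{(\alpha_i)}$ acts in the $i$-th direction, and $S_n^{(\alpha)}$ is the Toeplitz matrix of order $n$ generated by $(1+\frac\alpha6\sin^2\frac\theta2)|2\sin\frac\theta2|^\alpha$. Stability and convergence for positive $r$ are discussed in \cite{HQHL}. From now on we fix one time level and study only $D+T$.

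Let $g_k$ be the Fourier coefficients of $|2\sin\frac\theta2|^\alpha$, and let $\hat S_n=[g_{x-y}]_{x,y=1}^n$. It is known \cite{CD} that
\begin{equation}\label{gk}
g_k=g_{-k}<0\quad(k\ne0),\qquad\sum_{k\in\mathbb Z}g_k=0.
\end{equation}
Let $L_n=\operatorname{tridiag}(-1,2,-1)$. It is diagonalized by the sine transform matrix $F_n=\big[\sqrt{2/(n+1)}\sin\frac{jk\pi}{n+1}\big]_{j,k=1}^n$, with eigenvalues $4\sin^2\frac{k\pi}{2(n+1)}$. Define
\begin{equation}\label{G}
G=\sum_{i=1}^d\eta_i\,I\otimes L_{n_i}^{\alpha_i/2}\otimes I,\qquad\Lambda=\sum_{i=1}^d2^{\alpha_i}\eta_i .
\end{equation}
The $d$-dimensional sine transform diagonalizes $G$, and $\Lambda/(n_{\max}+1)^2\preceq G\preceq\Lambda$, where $n_{\max}=\max_in_i$.

In the next lemma, the bound $\hat S_n\preceq L_n^{\alpha/2}$ is a discrete form of a result in \cite{MN} and also appears in \cite{W}. The reverse bound is in the spirit of \cite{HLNS}.

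\begin{lemma}\label{compare}
The matrix $G$ has nonpositive off-diagonal entries, $G\one\ge0$, and $\frac12G\preceq T\preceq\frac43G$.
\end{lemma}
\begin{proof}
It suffices to treat one direction. With $s=\alpha/2$, every bounded $X\succeq0$ satisfies
\begin{equation*}
X^s=\frac{\sin\pi s}{\pi}\int_0^\infty\big(I-t(t+X)^{-1}\big)t^{s-1}\,dt .
\end{equation*}
Since $(t+L_n)^{-1}$ is entrywise nonnegative and $(I-t(t+L_n)^{-1})\one=(t+L_n)^{-1}L_n\one\ge0$, the sign properties follow.

Let $L$ be the second difference operator on $\ell^2(\mathbb Z)$. Then $L_n$ and $\hat S_n$ are the compressions of $L$ and $L^s$ to $\{1,\dots,n\}$. The compression of $(t+L)^{-1}$ dominates $(t+L_n)^{-1}$, so the integral formula gives $\hat S_n\preceq L_n^s$.

Let $\tilde u$ be the odd $(2n+2)$-periodic extension of $u\in\mathbb R^n$. Checking on sine vectors shows that $(L_n^su)_x=\sum_{y\in\mathbb Z}g_{x-y}\tilde u_y$. By (\ref{gk}), the $x$-th absolute row sum of the symmetric matrix $L_n^s-\hat S_n$ is thus at most $\sum_{y\notin[1,n]}|g_{x-y}|=(\hat S_n\one)_x$. Diagonal dominance gives $L_n^s-\hat S_n\preceq\diag(\hat S_n\one)\preceq\hat S_n$. Finally, $\hat S_n\preceq S_n^{(\alpha)}\preceq\frac43\hat S_n$ by comparison of the generating functions.
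\end{proof}

\section{Weighted Sine Transform Based Preconditioner and Its Spectral Analysis}\label{sec:pre}
Set
\begin{equation*}
V=D-\check rI,\qquad\mu_0=\check r+\tfrac14\lambda_{\min}(G),\qquad\mu_k=2^k\mu_0\quad(k\ge0).
\end{equation*}
Let $\ell\ge0$ be the least integer with $\mu_\ell\ge\min\{\hat r-\check r,\Lambda\}$. With the convention $\hat r/\check r=\infty$ for $\check r=0$,
\begin{equation}\label{ell}
\Lambda/\mu_0\le4(n_{\max}+1)^2,\qquad\ell\le\big\lceil\log_2\min\{\hat r/\check r,\ 4(n_{\max}+1)^2\}\big\rceil .
\end{equation}

The weights are defined on the discrete torus $\mathbb T=\prod_i\mathbb Z/(2n_i+2)\mathbb Z$. Let $\cG$ be the convolution operator on $\mathbb T$ with symbol $\sum_i\eta_i|2\sin\frac{\theta_i}2|^{\alpha_i}$. By (\ref{gk}),
\begin{equation}\label{jump}
\cG=-\sum_{z\in\mathbb T}J_z\nabla_z=\frac12\sum_{z\in\mathbb T}J_z\nabla_z^T\nabla_z,\qquad(\nabla_zu)_x=u_{x+z}-u_x,\qquad J_z=J_{-z}\ge0 .
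\end{equation}
Extend the diagonal of $V$ evenly in each variable, with value zero on the mirror planes $x_i\in\{0,n_i+1\}$, and let $\cV$ be multiplication by this extension. Put
\begin{equation}\label{weights}
\cM_k=\mu_k+\cG+\cV,\qquad w_k=\mu_k\cM_k^{-1}\one,\qquad\cW_k=\diag(w_k).
\end{equation}
Since $\cM_k$ is a nonsingular M-matrix and $\cM_k\one\ge\mu_k\one$, we have $0<w_k\le\one$. Let $W_k$ be the diagonal matrix of the values of $w_k$ on the original grid. Our preconditioner, which approximates $(D+T)^{-1}$, is
\begin{equation}\label{B}
B=2C_\ell+\sum_{k=0}^{\ell-1}W_kC_kW_k .
\end{equation}
Here $C_\ell=(\mu_\ell+G)^{-1}$ if $\mu_\ell\ge\hat r-\check r$, and $C_\ell=(\mu_\ell+V)^{-1}$ otherwise. For $k<\ell$ we allow either of two choices, each with its constant $\gamma$:
\begin{align*}
\text{(a)}\quad&C_k=\mu_k(\mu_k+G)^{-2},&&\gamma=1;\\
\text{(b)}\quad&C_k=\mu_k^{-1}\bigotimes_{i=1}^d\big(I+(\eta_i/\mu_k)^{2/\alpha_i}L_{n_i}\big)^{-2},&&\gamma=(1+d/2)^2 .
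\end{align*}
Both are $\tau$ matrices, and (b) can be applied by tridiagonal solves alone.

Let $\cC_k$ be given on $\mathbb T$ by the same formulas, with $\cG$, $\cV$ and periodic second differences. Since $\cV\preceq\mu_\ell$ in the first case of the definition of $C_\ell$, and $\cG\preceq\mu_\ell$ in the second,
\begin{equation}\label{top}
\cM_\ell^{-1}\preceq\cC_\ell\preceq2\cM_\ell^{-1}.
\end{equation}
With $\Phi_k=(I-\cG/\mu_k)_+$, both choices satisfy
\begin{equation}\label{filter}
\mu_k^{-1}\Phi_k^2\preceq\cC_k\preceq\gamma\mu_k(\mu_k+\cG)^{-2},\qquad\cC_k\preceq\mu_k^{-1}\qquad(k<\ell).
\end{equation}
This is clear for (a). For (b), put $y_i=4(\eta_i/\mu_k)^{2/\alpha_i}\sin^2\frac{\theta_i}2$, so that $\cG/\mu_k$ has the symbol $t=\sum_iy_i^{\alpha_i/2}$. If $t\le1$, then $\prod_i(1+y_i)^{-1}\ge1-\sum_iy_i\ge1-t$. In all cases $y_i^{\alpha_i/2}\le\frac12+y_i$, so $1+t\le(1+d/2)\prod_i(1+y_i)$.

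We need the classical ground state representation (see \cite{FS}), which is verified by expanding both sides.

\begin{proposition}\label{gs}
Let $A$ be symmetric with $A_{xy}\le0$ for $x\ne y$. For all vectors $\phi$ and $v$,
\begin{equation*}
(\phi v)^TA(\phi v)=\sum_{x<y}|A_{xy}|\,\phi_x\phi_y(v_x-v_y)^2+\sum_x\phi_x(A\phi)_xv_x^2 .
\end{equation*}
In particular, $A\succeq\diag(A\phi/\phi)$ if $\phi>0$.
\end{proposition}

The next lemma is the key estimate. It shows that multiplication by $w_k$ absorbs the coefficient, however rough or large it is.

\begin{lemma}\label{key}
For every $k\ge0$,
\begin{equation}\label{bern}
\cW_k(\mu_k+\cG)^{-2}\cW_k\preceq8\cM_k^{-2},
\end{equation}
and $\cR_k=\mu_k-\cM_k\cW_k\Phi_k$ satisfies
\begin{equation}\label{rem}
\cR_k^T\cR_k\preceq4\mu_k\cG .
\end{equation}
\end{lemma}
\begin{proof}
We omit the index $k$. Let $\Gamma(u,v)=\sum_zJ_z(\nabla_zu)(\nabla_zv)$ be the carr\'e du champ, up to normalization \cite{BGL}. Then $\cG(uv)=u\cG v+v\cG u-\Gamma(u,v)$. Since $\cM w=\mu\one$, it follows that
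\begin{equation}\label{product}
\cM(wv)=\mu v+w\cG v-\Gamma(w,v).
\end{equation}
Moreover $\cG w\le\mu(\one-w)$ and $2w\le\one+w$, so
\begin{equation*}
0\le\Gamma(w,w)=2w\cG w-\cG(w^2)\le(\mu+\cG)(\one-w^2).
\end{equation*}
Apply Proposition \ref{gs} to $\mu+\cG$ with $\phi=(1+\delta)\one-w^2$, and let $\delta\downarrow0$. This gives $\diag\Gamma(w,w)\preceq\mu+\cG$. We use this inequality on each vector $\nabla_zv$. By the Cauchy--Schwarz inequality, (\ref{jump}), and the fact that $\nabla_z$ commutes with $\cG$,
\begin{equation}\label{gamma}
\|\Gamma(w,v)\|^2\le\sum_zJ_z\sum_x\Gamma(w,w)_x(\nabla_zv)_x^2\le\sum_zJ_z\|\nabla_zv\|^2_{\mu+\cG}=2v^T\cG(\mu+\cG)v .
\end{equation}
Also $\mu\|v\|+\|\cG v\|\le\sqrt2\|(\mu+\cG)v\|$. Hence (\ref{product}) yields $\|\cM\cW(\mu+\cG)^{-1}\|\le2\sqrt2$, which is (\ref{bern}).

Taking $v=\Phi u$ in (\ref{product}), we obtain
\begin{equation*}
\cR u=\big[\mu(I-\Phi)-\cG\Phi\big]u+(\one-w)\cG\Phi u+\Gamma(w,\Phi u).
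\end{equation*}
The inequality $\|a+b+c\|^2\le4\|a\|^2+4\|b\|^2+2\|c\|^2$ and (\ref{gamma}) show that $\cR^T\cR\preceq4\mu^2p(\cG/\mu)$. Here $p(t)=1$ for $t>1$, while for $0\le t\le1$,
\begin{equation*}
p(t)=t^4+t^2(1-t)^2+t(1+t)(1-t)^2=t\big(1-3t^2(1-t)\big).
\end{equation*}
In both ranges $p(t)\le t$, which proves (\ref{rem}).
\end{proof}

The remainder $\cR_k$ need not be small, and we do not bound a single term of (\ref{B}) from below. Instead we use the fact that each frequency receives main contributions from many scales, whereas the remainders have a bounded sum of squares.

\begin{lemma}\label{torus}
For $0\le j\le\ell$, let $\cB_j=2\cC_\ell+\sum_{k=j}^{\ell-1}\cW_k\cC_k\cW_k$. With $c_0=2.55\cdot10^{-5}$,
\begin{equation*}
c_0\cM_j^{-1}\preceq\cB_j\preceq16\gamma\cM_j^{-1}.
\end{equation*}
\end{lemma}
\begin{proof}
The argument does not use the value of $\mu_0>0$, so we may take $j=0$. The operators $\cM_k$ commute and $\cM_{k+1}\preceq2\cM_k$. Therefore
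\begin{equation}\label{tele}
\mu_k\cM_k^{-2}\preceq2\mu_k\cM_k^{-1}\cM_{k+1}^{-1}=2\big(\cM_k^{-1}-\cM_{k+1}^{-1}\big).
\end{equation}
By (\ref{top}), (\ref{filter}), (\ref{bern}) and (\ref{tele}),
\begin{equation*}
\cB_0\preceq4\cM_\ell^{-1}+16\gamma\big(\cM_0^{-1}-\cM_\ell^{-1}\big)\preceq16\gamma\cM_0^{-1}.
\end{equation*}

For the lower bound, fix a vector $f$ and put $u_k=\cM_k^{-1}f$ for all $k\ge0$. Define
\begin{equation*}
b_k=\mu_k^{-1/2}\|\Phi_k\cW_kf\|\quad(k<\ell),\qquad b_k=\mu_k^{1/2}\|u_k\|\quad(k\ge\ell).
\end{equation*}
Then $\sum_{k\ge0}b_k^2\le f^T\cB_0f$, by (\ref{filter}) for $k<\ell$ and by (\ref{top}) and (\ref{tele}) for $k\ge\ell$.

Let $\epsilon=2^{-13}$, and define $Q_k=\min\{1,\epsilon\mu_k\cM_0^{-1}\}^{1/2}$ by spectral calculus. Then $\|Q_k\|\le1$ and $Q_k\cG Q_k\preceq Q_k\cM_0Q_k\preceq\epsilon\mu_k$. So (\ref{rem}) gives $\|Q_k\cR_k^T\|=\|\cR_kQ_k\|\le2\sqrt\epsilon\,\mu_k$. The definition of $\cR_k$ implies $\mu_ku_k=\Phi_k\cW_kf+\cR_k^Tu_k$. Applying $Q_k$, we get
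\begin{equation*}
\mu_k^{1/2}\|Q_ku_k\|\le b_k+2\sqrt{\epsilon\mu_k}\,\|u_k\|
\end{equation*}
for $k<\ell$. For $k\ge\ell$ this inequality is trivial. Minkowski's inequality and (\ref{tele}) now give
\begin{equation}\label{mink}
\Big(f^T\sum_{k\ge0}\mu_kQ_k^2\cM_k^{-2}f\Big)^{1/2}\le\big(f^T\cB_0f\big)^{1/2}+\big(8\epsilon f^T\cM_0^{-1}f\big)^{1/2}.
\end{equation}

The operator on the left is a function of $\cM_0$. Let $\lambda\ge\mu_0$ be an eigenvalue of $\cM_0$, and choose $k_0\ge0$ with $\lambda\le\mu_{k_0}<2\lambda$. For $k=k_0+i$ with $0\le i\le12$, the corresponding eigenvalue of $Q_k^2$ is $\epsilon\mu_k/\lambda$, and that of $\cM_k$ is at most $(1+2^{-i})\mu_k$. These thirteen terms contribute at least
\begin{equation*}
\frac\epsilon\lambda\sum_{i=0}^{12}(1+2^{-i})^{-2}\ge\frac\epsilon\lambda\Big(\frac14+\frac49+\frac{16}{25}+\sum_{i=3}^{12}(1-2^{1-i})\Big)\ge\frac{10.8\,\epsilon}{\lambda}.
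\end{equation*}
Thus (\ref{mink}) implies $\cB_0\succeq2^{-13}(\sqrt{10.8}-\sqrt8)^2\cM_0^{-1}\succeq c_0\cM_0^{-1}$.
\end{proof}

\begin{theorem}\label{main}
Let $d\ge1$, $\alpha_i\in(1,2)$ and $\eta_i>0$, and let $D$ be any nonnegative diagonal matrix. The matrix $B$ in (\ref{B}) is SPD, and every eigenvalue of $B(D+T)$ satisfies
\begin{equation*}
10^{-5}\le\lambda\big(B(D+T)\big)\le22\gamma,
\end{equation*}
where $\gamma=1$ for choice {\rm(a)} and $\gamma=(1+d/2)^2$ for choice {\rm(b)}.
\end{theorem}
\begin{proof}
The operators $\cM_k$ commute with the coordinate reflections of $\mathbb T$, so each $w_k$ is even in every variable. Hence $\cM_0$ and $\cB_0$ preserve the space of functions that are odd in every variable. Restriction to the original grid identifies this space with $\mathbb R^N$, up to a constant factor in the inner product. Under this identification $\cG$, $\cV$, $\cW_k$, $\cC_k$ become $G$, $V$, $W_k$, $C_k$. Lemma \ref{torus} therefore gives
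\begin{equation*}
c_0M^{-1}\preceq B\preceq16\gamma M^{-1},\qquad M=\mu_0+G+V=D+G+\tfrac14\lambda_{\min}(G).
\end{equation*}
Since $D+G\preceq M\preceq D+\frac54G$, Lemma \ref{compare} gives $\frac25M\preceq D+T\preceq\frac43M$. All eigenvalues thus lie in $[\frac25c_0,\frac{64}3\gamma]$, which completes the proof.
\end{proof}

\begin{remark}
We have not optimized the constant $10^{-5}$. If $\check r>0$, the first term of (\ref{B}) alone gives $B\succeq2^{1-\ell}M^{-1}\succeq(\check r/\hat r)M^{-1}$. For choice {\rm(a)} the condition number is therefore at most $\min\{55\,\hat r/\check r,\ 2.2\cdot10^6\}$, whereas the bound implied by (\ref{old}) is $(\hat r/\check r)^2$ for $\hat r/\check r\ge8/3$. The scheme enters only through Lemma \ref{compare}. Any symmetric discretization with $aG\preceq T\preceq bG$ is covered, with constants changed accordingly.
\end{remark}

\section{Computational Cost and Number of Terms}\label{sec:cost}
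The weights solve systems of the same kind as the one we wish to precondition. They can nevertheless be computed cheaply, from the largest shift downwards.

\begin{theorem}\label{cost}
Fix $d$. In $\mathcal O((\ell+1)N\log^2N)$ operations one can compute approximate weights for which Theorem \ref{main} remains true. Applying $B$ costs $\mathcal O((\ell+1)N\log N)$ operations for choice {\rm(a)} and $\mathcal O(N\log N)$ operations for choice {\rm(b)}. The implied constants depend only on $d$, and $\ell=\mathcal O(\log N)$ for every $D\ge0$.
\end{theorem}
\begin{proof}
The bound on $\ell$ is (\ref{ell}). A product with $C_k$, $k<\ell$, needs two sine transforms for (a) and $\mathcal O(dN)$ operations for (b). This gives the cost of an application. The same orders hold on $\mathbb T$, since $|\mathbb T|\le4^dN$.

For the setup we may assume $\ell\ge1$. Suppose that $w_k$ is replaced by $w_k+e_k$, where
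\begin{equation}\label{tol}
\|e_k\|_{\cM_k}\le\delta\|w_k\|_{\cM_k},\qquad\delta=4\cdot10^{-5}\big(\ell(1+\Lambda/\mu_0)|\mathbb T|\big)^{-1/2}.
\end{equation}
Note that $\|w_k\|^2_{\cM_k}=\mu_k\one^Tw_k\le\mu_k|\mathbb T|$. For $j\le k<\ell$ we have $\cM_j\preceq(1+\Lambda/\mu_0)(\mu_k+\cV)$ and $\cC_k\preceq\mu_k^{-1}$, so
\begin{equation*}
\big\|\cM_j^{1/2}\diag(e_k)\cC_k^{1/2}\big\|^2\le\frac{1+\Lambda/\mu_0}{\mu_k}\|e_k\|_{\cM_k}^2\le\frac{(4\cdot10^{-5})^2}{\ell}.
\end{equation*}
Write $\cB_j=YY^T$ with $Y=[(2\cC_\ell)^{1/2},\cW_j\cC_j^{1/2},\dots,\cW_{\ell-1}\cC_{\ell-1}^{1/2}]$. The singular values of $\cM_j^{1/2}Y$ lie in $[\sqrt{c_0},4\sqrt\gamma]$, and the errors move them by at most $4\cdot10^{-5}$. Hence Lemma \ref{torus} holds for the approximate weights with the constants $2.5\cdot10^{-5}$ and $16.5\gamma$. These suffice for Theorem \ref{main}, provided that the approximate weights are even.

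For $k=\ell-1,\dots,0$, solve $\cM_kw=\mu_k\one$ by PCG from a zero initial guess. As preconditioner use $\cB_{k+1}$ with choice (b), which involves only weights already computed. Since $\cM_k\preceq\cM_{k+1}\preceq2\cM_k$, the condition number is bounded in terms of $d$. By (\ref{ell}), the tolerance (\ref{tol}) is reached in $\mathcal O(\log N)$ steps, each of cost $\mathcal O(N\log N)$. All iterates are even, and the weights obtained serve both choices.
\end{proof}

The setup need not be repeated at every time level. If $r$ changes by at most a factor $\rho$ at each node, the old $B$ still satisfies Theorem \ref{main} with each bound worsened by the factor $\rho$.

We next ask whether fewer terms could suffice. For $d=1$, consider all SPD matrices
\begin{equation}\label{class}
B'=\sum_{j=1}^qZ_jF_n\diag(c_{j,1},\dots,c_{j,n})F_nZ_j,\qquad c_{j,1}\ge\dots\ge c_{j,n}\ge0,
\end{equation}
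where the $Z_j$ are arbitrary real diagonal matrices. This class contains (\ref{B}), with $q=\ell+1$.

\begin{theorem}\label{lower}
Let $d=1$, $\Omega=(0,1)$ and $\alpha\in(1,2)$. There is $c_\alpha>0$ with the following property. For every integer $m\ge32$ there is a positive step function $r$ of contrast at most $4^m$ such that, if $n+1\ge m^22^m$ and $\eta_1=1$, then for every $B'$ of the form (\ref{class}),
\begin{equation*}
\kappa:=\frac{\lambda_{\max}(B'(D+T))}{\lambda_{\min}(B'(D+T))}\ge c_\alpha\frac mq .
\end{equation*}
\end{theorem}
\begin{proof}
The symbol $\lesssim$ hides constants that depend only on $\alpha$. Put $\nu=n+1$ and $A=D+T$. Divide $[\frac14,\frac12)$ into $m$ equal intervals. Let $r=2^{-\alpha b}$ on the $b$-th interval and $r=2^{-\alpha}$ elsewhere. Let $I_b$ be the set of nodes in the middle half of the $b$-th interval, so that $|I_b|\ge\nu/(16m)$. Scale $B'$ so that $A^{-1}\preceq B'\preceq\kappa A^{-1}$.

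For $x\in I_b$, let $v$ be the tent vector of height $1$ and half-width $2^b$ centered at $x$. It is supported where $r=2^{-\alpha b}$. Lemma \ref{compare} and $v^TL_n^{\alpha/2}v\le\|v\|^{2-\alpha}(v^TL_nv)^{\alpha/2}$ give $v^TAv\lesssim2^{(1-\alpha)b}$. Hence
\begin{equation}\label{green}
B'_{xx}\ge(A^{-1})_{xx}\ge1/(v^TAv)\gtrsim2^{(\alpha-1)b}\qquad(x\in I_b).
\end{equation}

Fix one term $X=ZF_n\diag(c_k)F_nZ$ of (\ref{class}), with $Z=\diag(z)$. Let $\zeta_b$ be the mean of $z_x^2$ over $I_b$, and let $P^{(k)}$ be the orthogonal projection onto the first $k$ sine vectors. Monotonicity gives $c_kZP^{(k)}Z\preceq X\preceq\kappa A^{-1}$. Equivalently to the outer inequality,
\begin{equation}\label{test}
c_k\|Zv\|_A^2\le\kappa\|v\|^2\qquad\text{for all }v\text{ in the range of }P^{(k)}.
\end{equation}
We have $P^{(k)}_{xx}\le2k/\nu$. From $|\sum_{i\le k}\cos i\theta|\le1/|\sin\frac\theta2|$ we also get
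\begin{equation}\label{kernel}
\Big|\nu P^{(k)}_{xy}-\sum_{i=1}^k\cos\frac{i\pi(x-y)}\nu\Big|\le2\qquad\big(\tfrac\nu4\le x,y\le\tfrac{3\nu}4\big).
\end{equation}

We claim that
\begin{equation}\label{three}
\zeta_bc_k\lesssim\kappa m2^{\alpha b}\quad(k\ge1),\qquad\zeta_bc_k\lesssim\kappa\min\big\{2^{\alpha b},(\nu/k)^\alpha\big\}\quad(k\ge m).
\end{equation}
For the first bound, use $A\succeq D$ and (\ref{test}) with $k=1$ and the first sine vector, whose squared entries on $I_b$ are at least $1/\nu$. Next, use (\ref{test}) with $k=m$ and $v=P^{(m)}e_x$, where $x\in I_b$ and $e_x$ is a coordinate vector. Here $\|v\|^2\le2m/\nu$, and (\ref{kernel}) gives $v_y\ge m/(2\nu)$ on $I_b$. This proves $\zeta_bc_k\le\zeta_bc_m\lesssim\kappa2^{\alpha b}$ for $k\ge m$.

For the remaining bound, let $k\ge m$, $x\in I_b$, $\delta=\lceil4\nu/k\rceil$ and $y=x+\delta\le3\nu/4$. By (\ref{kernel}), $\nu P^{(k)}_{xx}$ and $\nu P^{(k)}_{yy}$ are at least $k-2$, while $|\nu P^{(k)}_{xy}|\le k/4+2$. Thus $f=e_x-e_y$ satisfies $\|P^{(k)}Zf\|^2\ge kz_x^2/(2\nu)$. On the other hand, Lemma \ref{compare} and the sine expansion give
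\begin{equation*}
f^TA^{-1}f\lesssim\frac1\nu\sum_{i=1}^n\frac{\min\{1,(i\delta/\nu)^2\}}{(i/\nu)^\alpha}\lesssim\delta^{\alpha-1}\lesssim(\nu/k)^{\alpha-1}.
\end{equation*}
Hence $c_kz_x^2\lesssim\kappa(\nu/k)^\alpha$, and (\ref{three}) follows.

The mean of $X_{xx}$ over $I_b$ is at most $(2\zeta_b/\nu)\sum_kc_k$. Choose $k_*\ge m$ so that each of the sums $\sum_{m\le k\le k_*}c_k$ and $\sum_{k\ge k_*}c_k$ is at least half of $\sum_{k\ge m}c_k$. The number $\xi=k_*/\nu$ does not depend on $b$. By (\ref{three}),
\begin{equation*}
\frac{2^{(1-\alpha)b}}{|I_b|}\sum_{x\in I_b}X_{xx}\lesssim\kappa\Big(\frac{m^22^b}\nu+\min\big\{2^b\xi,(2^b\xi)^{1-\alpha}\big\}\Big).
\end{equation*}
The sum of the right-hand side over $b=1,\dots,m$ is $\lesssim\kappa$. Summing over the $q$ terms of $B'$ and using (\ref{green}) gives $m\lesssim q\kappa$.
\end{proof}

For these coefficients, (\ref{B}) has at most $2m+1$ terms. Thus, within the class (\ref{class}), a number of terms of order $\log(\hat r/\check r)$ is sufficient for a bounded condition number, and is necessary in the worst case.

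\section{Multilevel Preconditioner and Its Spectral Analysis}\label{sec:ml}
The setup in Theorem \ref{cost} costs more than one product with $T$ by logarithmic factors. We remove them by computing one weight at a time and passing to a coarser grid. This section works on the box, not on the torus.

We use the following standard property of the Chebyshev iteration \cite{Saad}. Let $A$ and $C$ be SPD with $aA^{-1}\preceq C\preceq bA^{-1}$. Then $\nu=\lceil\sqrt{b/a}\,\rceil$ steps from a zero initial guess, preconditioned by $C$, define a symmetric linear operator $\operatorname{Ch}(A,C)$ with
\begin{equation}\label{cheb}
\tfrac23A^{-1}\preceq\operatorname{Ch}(A,C)\preceq\tfrac43A^{-1}.
\end{equation}
Indeed, the error polynomial is bounded on $[a,b]$ by $1/\cosh(2\nu\sqrt{a/b})\le1/\cosh2<1/3$.

Let $A=G+V$, where $G$ is any matrix of the form (\ref{G}) and $V\ge0$ is any diagonal matrix. Choose a direction $i$ that maximizes $2^{\alpha_i}\eta_i$, and write $n,\alpha,\eta$ for $n_i,\alpha_i,\eta_i$. In the next two lemmas we assume $n+1\ge32$ and set
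\begin{equation*}
n_c+1=\Big\lfloor\frac{n+1}{16}\Big\rfloor,\qquad m=\frac{n+1}{n_c+1}\in[16,24),\qquad\mu=\eta\Big(\frac2m\Big)^\alpha\ge\frac\Lambda{576d},\qquad\Theta=\Lambda+\mu+V .
\end{equation*}

\begin{lemma}\label{mlw}
With $\mathcal O(d\log(2d))$ products by $G$, one can compute a vector $0<w\le\one$ such that $W=\diag(w)$ and $U=\diag(w\,(Aw))$ satisfy
\begin{equation*}
0\preceq U\preceq\mu/3,\qquad U\preceq A,\qquad WAW\preceq G+U,\qquad(I-W)(\mu+A)(I-W)\preceq A .
\end{equation*}
\end{lemma}
\begin{proof}
By Lemma \ref{compare}, $E=\Lambda-G$ is entrywise nonnegative and $E\one\le\Lambda\one$. Starting from $w^{(0)}=\one$, iterate $w^{(k+1)}=\Theta^{-1}(\mu\one+Ew^{(k)})$. The iterates are positive. Their differences $e^{(k)}=w^{(k)}-w^{(k+1)}$ satisfy $0\le e^{(0)}\le\one$ and $e^{(k+1)}=\Theta^{-1}Ee^{(k)}$. Hence $0\le e^{(k)}\le(1+\mu/\Lambda)^{-k}\one$. Since $(\mu+A)w^{(k+1)}-\mu\one=Ee^{(k)}$, after $\mathcal O(d\log(2d))$ steps we have
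\begin{equation*}
0<w\le\one,\qquad Aw=\mu(\one-w)+\rho,\qquad0\le\rho\le\tfrac\mu{12}\one .
\end{equation*}
Therefore $0\preceq U\preceq\mu/4+\mu/12$. Proposition \ref{gs} with $\phi=w$ gives $A\succeq\diag(Aw/w)\succeq U$. It also gives $WAW\preceq G+U$, because $w\le\one$ and $G\one\ge0$. Finally, $\phi=\one-w$ satisfies $0\le\phi\le\one$ and $(\mu+A)\phi=A\one-\rho\le A\one$. The last inequality of the lemma follows by comparing the identity of Proposition \ref{gs} for $(\mu+A,\phi)$ with that for $(A,\one)$.
\end{proof}

We coarsen only in direction $i$. Let $G_c$ be the matrix (\ref{G}) with $(n,\eta)$ replaced by $(n_c,\eta m^{-\alpha})$. Define two prolongations, each acting as the identity in the other directions. The first, $\Pi$, applies $F_{n_c}$, pads with zeros and applies $F_n$, so that $\Pi^T\Pi=I$. The second is $(\Pi_0y)_x=m^{-1/2}y_{X(x)}$, where $X(x)$ is an integer nearest to $x/m$ and $y_0=y_{n_c+1}=0$. The matrix $V_c=\Pi_0^TU\Pi_0$ is diagonal and nonnegative. Hence $A_c=G_c+V_c$ has the same form as $A$.

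\begin{lemma}\label{two}
We have $\frac1{19}A^{-1}\preceq(\mu+A)^{-1}+\frac12W\Pi A_c^{-1}\Pi^TW\preceq3A^{-1}$.
\end{lemma}
\begin{proof}
Let $h=1/(n+1)$, $H=mh$ and $\theta_k=k\pi H/2$. In direction $i$, the eigenvalues of $G_c$ and $\Pi^TG\Pi$ are $\mu\sin^\alpha\theta_k$ and $\mu(m\sin(\theta_k/m))^\alpha$ for $k\le n_c$. The other directions contribute equally to both. Since $\sin\theta\le m\sin(\theta/m)\le\frac\pi2\sin\theta$ on $[0,\frac\pi2]$,
\begin{equation}\label{c1}
G_c\preceq\Pi^TG\Pi\preceq\tfrac52G_c,\qquad\mu\|e\|^2\le\|e\|_G^2\quad\text{if }\Pi^Te=0 .
\end{equation}

On one coarse grid line, let $c=F_{n_c}y$ and $p(t)=\sqrt2\sum_kc_k\sin k\pi t$. Then $(\Pi y)_x=\sqrt h\,p(xh)$ and $(\Pi_0y)_x=\sqrt h\,p(X(x)H)$. Split $[0,1]$ into intervals of length $H/2$. Each contains at most $m/2+1$ fine nodes, and each fine node lies in an interval that has $X(x)H$ as an endpoint. By the Cauchy--Schwarz inequality on these intervals,
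\begin{equation*}
\|(\Pi-\Pi_0)y\|^2\le h\Big(\frac m2+1\Big)\frac H2\int_0^1|p'|^2\,dt\le\frac{9\pi^2}{32}\sum_k(kH)^2c_k^2\le3\sum_kc_k^2\sin^\alpha\theta_k .
\end{equation*}
Summing over the grid lines and using $U\preceq\mu/3$, we obtain
\begin{equation}\label{c2}
\|(\Pi-\Pi_0)y\|_U\le\|y\|_{G_c}.
\end{equation}
Lemma \ref{mlw}, (\ref{c1}) and (\ref{c2}) give
\begin{equation*}
\|W\Pi y\|_A^2\le\tfrac52\|y\|_{G_c}^2+\big(\|y\|_{V_c}+\|y\|_{G_c}\big)^2\le4\|y\|_{A_c}^2 .
\end{equation*}
Thus $W\Pi A_c^{-1}\Pi^TW\preceq4A^{-1}$, and the upper bound follows.

For the lower bound let $\|u\|_A=1$, and put $y=\Pi^Tu$, $v=\Pi y$ and $e=u-v$. Then $\|v\|_G^2+\|e\|_G^2\le1$ and $\|u\|_U\le1$. By (\ref{c1}) and (\ref{c2}), $\|y\|_{G_c}\le\|v\|_G$ and
\begin{equation*}
\|y\|_{V_c}\le\|u\|_U+\|e\|_U+\|y\|_{G_c}\le1+\tfrac1{\sqrt3}\|e\|_G+\|v\|_G\le1+\tfrac2{\sqrt3}.
\end{equation*}
So $\|y\|_{A_c}^2\le6$. Next, let $u_0=u-W\Pi y=(I-W)u+We$. Lemma \ref{mlw} and (\ref{c1}) give $\|(I-W)u\|_{\mu+A}\le1$ and $\|We\|^2_{\mu+A}\le\|e\|_G^2+\frac43\mu\|e\|^2\le\frac73$. So $\|u_0\|_{\mu+A}^2\le7$. With $f=Au$, the Cauchy--Schwarz inequality yields
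\begin{equation*}
1=f^Tu_0+(\Pi^TWf)^Ty\le\Big(\|f\|^2_{(\mu+A)^{-1}}+\tfrac12\|\Pi^TWf\|^2_{A_c^{-1}}\Big)^{1/2}(7+2\cdot6)^{1/2}.
\end{equation*}
Since $f^TA^{-1}f=1$, this is the lower bound.
\end{proof}

\begin{theorem}\label{multi}
Let $\alpha_i\in(1,2)$ and $\eta_i>0$, and let $D$ be any nonnegative diagonal matrix. There is an SPD operator $B_{\rm ML}$ such that
\begin{equation*}
\frac38\le\lambda\big(B_{\rm ML}(D+T)\big)\le2 .
\end{equation*}
It is constructed deterministically in $\mathcal O(N\log N)$ operations, applied in $\mathcal O(N\log N)$ operations, and stored in $\mathcal O(N)$ numbers. The implied constants depend only on $d$.
\end{theorem}
\begin{proof}
For every $A=G+V$ as above, we define recursively an operator $B[A]$ with $\frac23A^{-1}\preceq B[A]\preceq\frac43A^{-1}$.

If $n+1<32$, then $G\succeq\Lambda/(1024d)$, so $(\Lambda+V)/(1024d)\preceq A\preceq\Lambda+V$. We take $B[A]=\operatorname{Ch}(A,(\Lambda+V)^{-1})$, which needs $\lceil32\sqrt d\,\rceil$ steps.

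Otherwise $\Theta/(577d)\preceq\mu+A\preceq\Theta$, so $\operatorname{Ch}(\mu+A,\Theta^{-1})$ needs $\mathcal O(\sqrt d)$ steps. Put
\begin{equation*}
C=\operatorname{Ch}(\mu+A,\Theta^{-1})+\tfrac12W\Pi\,B[A_c]\,\Pi^TW .
\end{equation*}
By Lemma \ref{two}, (\ref{cheb}) and induction, $\frac2{57}A^{-1}\preceq C\preceq4A^{-1}$. We take $B[A]=\operatorname{Ch}(A,C)$, which needs $\lceil\sqrt{114}\,\rceil=11$ steps.

Level $k$ of the recursion has at most $16^{-k}N$ unknowns and is visited $11^k$ times per application. Each visit uses $\mathcal O(\sqrt d)$ sine transforms and diagonal scalings. The total cost is therefore $\mathcal O(N\log N)\sum_k(11/16)^k=\mathcal O(N\log N)$. The setup applies Lemma \ref{mlw} once on each level, and each level stores a bounded number of vectors.

Finally, let $B_{\rm ML}=\frac98B[G+D]$. Lemma \ref{compare} gives $\frac12(G+D)\preceq D+T\preceq\frac43(G+D)$. Hence the eigenvalues lie between $\frac98\cdot\frac23\cdot\frac12=\frac38$ and $\frac98\cdot\frac43\cdot\frac43=2$.
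\end{proof}

Consequently, for fixed $d$ and every $r\ge0$, PCG solves a CN-4FCD system to relative energy error $\varepsilon\le1/2$ in $\mathcal O(N\log N\log(1/\varepsilon))$ operations, setup included. The hidden constant is large. The parameters above call for the equivalent of several hundred fine-grid products with $G$ per application, or more as $d$ grows, and for thousands in the setup.

\section{Conclusions}\label{sec:con}
For the CN-4FCD discretization of (\ref{model}) on a box, the contrast of $r$ can be eliminated from the spectral bound (\ref{old}). A sum of logarithmically many weighted $\tau$ matrices achieves this with absolute constants. In one dimension, no sum of this kind with monotone filters can do so for all coefficients with fewer terms, up to a constant factor. A multilevel construction gives the interval $[3/8,2]$ for every nonnegative $r$, at cost $\mathcal O(N\log N)$ in fixed dimension. It remains to determine the true condition number of the closed-form preconditioner, to test both methods numerically, and to treat nonsymmetric operators of Riemann--Liouville type.

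\end{document}
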